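# A SHARP MODULUS FOR THE NLP REGULARIZATION OF TAME TWO-STAGE STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal value of a two-stage stochastic program with complementarity constraints depends on the parameter $t$ of the Scholtes regularization. The data are $C^2$ and definable in an o-minimal structure (for example, analytic), the feasible sets are nonempty and uniformly bounded, and the random vector has a bounded density with compact support. The active constraints are assumed to have independent gradients with respect to the second stage decision and the random vector *jointly*. The noise need not be additive, and no constraint qualification or second order condition is imposed on individual scenarios. We prove that the value changes by $O((t'-t)\log(1/t'))$ between small parameters $t<t'$. The regularization error is therefore $O(t\log(1/t))$, although it can be $\sqrt t$ in a single scenario. For any definable family of sufficiently tight relaxations, the mean error is at most a constant times the area of the relaxed complementarity set. Both bounds are attained. For strongly monotone constraints with additive noise and a continuous density, we compute the coefficient of $t\log(1/t)$. Consequences for Lagrange multipliers and sample average approximation are given.

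**Key words.** stochastic program with complementarity constraints, NLP regularization, log-Lipschitz continuity, o-minimal structure, sample average approximation

**AMS subject classifications.** 90C15, 90C31, 90C33

## 1. Introduction

The subject of this paper is the two-stage problem

$$\min_{x\in X}\ \vartheta(x):=\mathbb E[v(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$, $\xi$ is a random vector in $\mathbb R^q$, and $v(x,\xi)$ is the optimal value of the mathematical program with complementarity constraints (MPCC)

$$\min_{y\in\mathbb R^d} f(x,y,\xi)\quad\text{s.t.}\quad g(x,y,\xi)\le0,\quad h(x,y,\xi)=0,\quad 0\le G(x,y,\xi)\perp H(x,y,\xi)\ge0.\tag{1.2}$$

Here $G$ and $H$ have $m$ components. The nonlinear programming (NLP) regularization of Scholtes [16] replaces the last constraint by

$$G_i\ge0,\quad H_i\ge0,\quad G_iH_i\le t,\qquad i=1,\dots,m.$$

We call the resulting problem $\mathrm{REG}(x,\xi,t)$ and its optimal value $\hat v(x,\xi,t)$. We put $\hat\vartheta(x,t):=\mathbb E[\hat v(x,\xi,t)]$ and $\phi(t):=\inf_{x\in X}\hat\vartheta(x,t)$.

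Shapiro and Xu [18] and Meng and Xu [13] combined this regularization with sampling. Liu, Xu, and Lin [12] developed its stability theory for nonmonotone constraints. Their Theorem 4.10 gives Lipschitz continuity of $\phi$ at $t=0$, and their analysis of sample average approximation (SAA) rests on it. That theorem has two demanding hypotheses. One is the MPEC Mangasarian–Fromovitz constraint qualification (MPEC-MFCQ) at the solutions of every scenario. In their setting $d=m$, and then this condition excludes biactive pairs $G_i=H_i=0$. The other is an integrable bound, uniform in $t$, on the multipliers of the regularized problems [12, Assumption 4.8].

Yet a continuously distributed $\xi$ will typically move some pair from one branch of the complementarity set to the other, through a biactive point. This suggests two questions. (a) What replaces Lipschitz continuity in $t$ when such transitions occur? (b) Which feature of a relaxation determines its error after averaging over $\xi$?

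The deterministic theory does not answer them. Near a strongly stationary point satisfying second order conditions, Ralph and Wright [14] obtained errors of order $\sqrt t$, and of order $t$ under stronger hypotheses that include the MPEC linear independence constraint qualification (MPEC-LICQ). Related rates for the smoothing $G_iH_i=t$ are due to Bouza and Still [3], and the local behavior of nondegenerate stationary points is described by Lämmel and Shikhman [9]. MPEC-LICQ is generic [17], so one may expect the order $t$ in almost every scenario. However, the constant in that estimate need not be integrable (Example 5.1). We know of no earlier result that identifies the order of the mean error in the presence of these transitions.

We assume definable $C^2$ data, nonempty and uniformly bounded feasible sets, a bounded density with compact support, and MPEC-LICQ with respect to $(y,\xi)$ jointly (Assumption 4.1). Our contributions are the following.

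(a) For small $0\le t<t'$ and uniformly in $x$, we prove
$$0\le\hat\vartheta(x,t)-\hat\vartheta(x,t')\le K(t'-t)\log(1/t').$$
Only one logarithm appears, whatever the number of pairs. The multipliers of the constraints $G_iH_i\le t$ at global solutions have mean $O(\log(1/t))$.

(b) For a definable family of sufficiently tight relaxations $(G_i,H_i)\in D$, the mean error is at most $K\operatorname{area}(D)$. This explains (a), since a bounded part of the Scholtes region has area of order $t\log(1/t)$.

(c) The bounds are attained by a problem with linear data that satisfies MPEC-MFCQ everywhere. For strongly monotone constraints with additive noise and a continuous density, we give the coefficient of $t\log(1/t)$ explicitly. Examples show that neither definability nor the joint qualification can be dropped.

(d) In SAA with $N$ scenarios, the effect of regularization on the optimal value is $o_P(N^{-1/2})$ when $\sqrt N\,t_N\log(1/t_N)\to0$. This condition cannot be weakened in general.

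The results concern optimal values and global solutions, and the constants are not explicit. The main tool is a bound on the volume that short chords of a definable set can reach outside that set (Theorem 3.2).

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $a_\pm=\max(\pm a,0)$ (componentwise for vectors), $\partial A$ for the boundary of a set $A$, and $N_r(A)$ for its closed $r$-neighborhood. Lebesgue outer measure is denoted by $\operatorname{vol}$. The letter $K$ denotes a constant that may change from line to line.

### 2.1. Relaxations and constraint qualifications

Let $C_t:=\{c\in\mathbb R^2_+:c_1c_2\le t\}$. For closed $D\subset\mathbb R^2_+$, put

$$\mathcal F_D(x,\xi):=\{y:\ g\le0,\ h=0,\ (G_i,H_i)\in D\text{ for all }i\},$$

and let $v_D(x,\xi)$ be the infimum of $f$ over this set. Thus $v=v_{C_0}$ and $\hat v(\cdot,\cdot,t)=v_{C_t}$.

At a feasible point of (1.2), the *active functions* are the components of $h$ and those $g_i,G_i,H_i$ that vanish there. MPEC-LICQ asks that their gradients in $y$ be linearly independent. MPEC-MFCQ asks this only of $h$ and the active $G_i,H_i$, together with a direction orthogonal to those gradients along which every active $g_i$ has negative derivative.

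**Definition 2.1.** The *joint MPEC-LICQ* holds at a feasible point $(x,y,\xi)$ if the gradients of the active functions with respect to $(y,\xi)$ are linearly independent.

### 2.2. Definable sets

Fix an o-minimal structure on the real field [6, 7]. Examples are the semialgebraic sets and the globally subanalytic sets. The latter structure contains all analytic functions restricted to compact boxes. A family $\{E_p\}$ is *definable* if $\{(p,\eta):\eta\in E_p\}$ is definable. We use cell decomposition and the following standard facts.

**(F1)** The members of a definable family have a uniformly bounded number of connected components. For nonempty definable $E\subset\mathbb R^k$, one has $\dim(\operatorname{cl}E\setminus E)<\dim E$ and $\dim\partial E\le k-1$. Outside a definable subset of dimension at most $k-2$, the set $\partial E$ is locally a $C^2$ hypersurface. The critical values of a definable $C^1$ map from a manifold to $\mathbb R^q$ form a null set. See [6, 7].

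**(F2)** Suppose the members of a definable family in $\mathbb R^k$ have dimension at most $l$. Then there is $K$ such that, for $0<r\le r'$, the part of any member lying in any ball of radius $r'$ is covered by $K(r'/r)^l$ balls of radius $r$ [20, Chapter 5]. In particular, if the family is uniformly bounded, then $\operatorname{vol}N_r(E_p)\le Kr^{k-l}$ for bounded $r$.

## 3. A volume estimate for chords of definable sets

Throughout this section, $\{A_p\}$ is a definable family of compact subsets of a fixed ball in $\mathbb R^k$, where $k\ge2$. We put $L:=2\sqrt k$. Constants depend on the family but not on $p$, which we usually omit.

By (F2), the points within distance $r$ of $A$ add volume $O(r)$. We need a second order analogue. Convex hulls at a given scale were studied in Hausdorff distance by Attali, Lieutier, and Salinas [1]; here we bound a volume, for sets that may have corners and cusps. Controlling derivatives through monotonicity along lines is a familiar device of tame geometry [20].

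**Lemma 3.1.** *The boundary $\partial A$ is covered by a compact set $Z$ of dimension at most $k-2$ and a bounded number of sets $S$, called sheets. All of them vary in definable families, and they have the following properties.*

(i) *Each sheet is relatively open in $\partial A$, and $\operatorname{cl}S\setminus S\subset Z$. After a permutation of coordinates, $S$ is the graph of a $C^2$ function $\varphi$ on a connected open set $U\subset\mathbb R^{k-1}$, with $1+\|\nabla\varphi\|^2\le L^2$.*

(ii) *For $0<b\le1$, let $M_b(u):=\sup\{\|\nabla^2\varphi(u')\|:u'\in U,\ \|u'-u\|<6b\}$. Then, with $K$ independent of $b$,*
$$\int_U\min\{1/b,\,1+M_b(u)\}\,du\le K.$$

*Proof.* Part (i). Let $S^j_p$ be the set of points near which $\partial A_p$ is a $C^2$ hypersurface whose unit normal has $j$th component larger than $1/L$ in absolute value. These sets form definable families and are open in $\partial A_p$. By (F1), they cover $\partial A_p$ up to a set of dimension at most $k-2$.

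Decompose $\{(p,\eta):\eta\in S_p^j\}$ into cells, with $p$ ordered first and $\eta_j$ last. The fibers over $p$ are cells. Since $S^j_p$ contains no segment parallel to the $j$th axis, the fibers of dimension $k-1$ are graphs of continuous functions over open cells. These graphs are the sheets. By the implicit function theorem, each is open in $\partial A_p$, is of class $C^2$, and satisfies the gradient bound. Let $Z$ be the closure of the union of the uncovered part of $\partial A$ and all the sets $\operatorname{cl}S\setminus S$. Its dimension is at most $k-2$ by (F1).

Part (ii). On a line parallel to the $j$th axis, the sets where $\partial_j\partial_i\varphi$ is positive or negative consist of a bounded number of intervals, by (F1). On each interval, the integral of $|\partial_j\partial_i\varphi|$ is at most $2L$. Fubini's theorem gives $\int_U\|\nabla^2\varphi\|\le K$.

The sets $U_\ell:=\{u\in U:\|\nabla^2\varphi(u)\|>\ell\}$ form a definable family in $(p,\ell)$, and
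$$\{M_b>\ell\}\subset U_\ell\cup N_{6b}(\partial U_\ell).$$
By (F1) and (F2), the last set has volume at most $Kb$ in $\mathbb R^{k-1}$. Hence
$$\int_U\min\{1/b,M_b\}\,du\le\int_0^{1/b}(\operatorname{vol}U_\ell+Kb)\,d\ell\le K.$$
Since $U$ is uniformly bounded, (ii) follows. ∎

For $b,\theta\in(0,1]$, let $E(A,b,\theta)$ be the set of points $\eta\notin A$ with the following property. There are a connected set $\Gamma\subset A$ of diameter at most $b$, points $a,a'\in\Gamma$, and $s\in[0,\theta]$ such that
$$\|\eta-(1-s)a-sa'\|\le\theta b^2.$$

**Theorem 3.2.** *There is $K$ such that $\operatorname{vol}E(A_p,b,\theta)\le K\theta b^2$ for all $p$ and all $b,\theta\in(0,1]$.*

*Proof.* Let $\eta\in E(A,b,\theta)$ and $w:=(1-s)a+sa'$. Then $\|\eta-a\|\le2\theta b$. Let $\pi$ be the first point of $A$ on the segment from $\eta$ to $a$. Then $\pi\in\partial A$ and $\|\eta-\pi\|\le2\theta b$. The points $\eta,w$ and the set $\Gamma$ lie within $3b$ of $\pi$.

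*Case 1: $\operatorname{dist}(\pi,Z)\le3Lb$.* By (F2), cover $Z$ with $Kb^{2-k}$ balls of radius $b$. In each concentric ball of radius $(3L+1)b$, cover $\partial A$ with $K\theta^{1-k}$ balls of radius $\theta b$. The point $\eta$ is within $3\theta b$ of the center of one of these small balls. The points of this case therefore occupy volume at most
$$Kb^{2-k}\theta^{1-k}(\theta b)^k=K\theta b^2.$$

*Case 2: $\operatorname{dist}(\pi,Z)>3Lb$.* Then $\pi=(u_0,\varphi(u_0))$ lies on a sheet $S$. The closed ball $V$ of radius $3b$ about $u_0$ is contained in $U$. Otherwise, lift a radial segment to $S$ up to its first exit from $U$. The lift has length at most $3Lb$ and converges to a point of $\operatorname{cl}S\setminus S\subset Z$, a contradiction.

Define $\sigma(u',z):=z-\varphi(u')$ on $U\times\mathbb R$. Let $u$ be the projection of $\eta$ to $\mathbb R^{k-1}$, and put $M:=M_b(u)$. On the convex set $V\times\mathbb R$, the function $\sigma$ is $L$-Lipschitz and $\|\nabla^2\sigma\|\le M$. Its zeros belong to $A$, so it has a constant nonzero sign on $[\eta,\pi)$. Replacing $\sigma$ by $-\sigma$ if necessary, we take this sign to be positive.

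Because $S$ is open in $\partial A$, every point of $S$ has a neighborhood $O$ such that $O\cap\{\sigma>0\}$ is connected and misses $\partial A$. That set is either contained in $A$ or disjoint from $A$. The alternative is locally constant along the connected set $S$, and the second alternative holds at $\pi$. It therefore holds along all of $S$. Consequently, $\Gamma\cap\{\sigma\le0\}$ is both open and closed in $\Gamma$, and there are two possibilities.

If $\sigma\le0$ on $\Gamma$, then
$$\sigma(w)\le(1-s)\sigma(a)+s\sigma(a')+\tfrac12Ms\|a-a'\|^2\le\tfrac12M\theta b^2,$$
and so $\sigma(\eta)\le(L+M/2)\theta b^2$.

If $\sigma>0$ on $\Gamma$, then $\sigma$ is positive at both ends of $[\eta,a]$ and vanishes at $\pi$. Its minimum on the segment is nonpositive and is attained in the interior. Taylor's formula at the minimizer gives $\sigma(\eta)\le\frac12M(2\theta b)^2\le2M\theta b^2$.

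In either event we also have $\sigma(\eta)\le L\|\eta-\pi\|\le2L\theta b$. Thus
$$|\sigma(\eta)|\le2L\theta b^2\min\{1/b,\,1+M_b(u)\}.$$
By Fubini's theorem and Lemma 3.1(ii), the points satisfying this inequality occupy volume at most $K\theta b^2$ for each sheet. Summing over the sheets completes the proof. ∎

## 4. Stability analysis with respect to the relaxation

### 4.1. Assumptions

**Assumption 4.1.**

(a) $X$ is nonempty and compact, and $\xi$ has a bounded Lebesgue density $\rho$ with compact support $\Xi$.

(b) There are $\bar t>0$ and a closed ball $Y$ such that $\emptyset\ne\mathcal F_{C_0}(x,\xi)\subset\mathcal F_{C_{\bar t}}(x,\xi)\subset Y$ for all $(x,\xi)\in X\times\Xi$.

(c) The functions $f,g,h,G,H$ are $C^2$, and their restrictions to compact boxes are definable.

(d) The joint MPEC-LICQ holds whenever $(x,\xi)\in X\times\Xi$ and $y\in\mathcal F_{C_0}(x,\xi)$.

Some comments are in order.

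1. Condition (b) is the boundedness and recourse condition used in [12, Assumption 4.2].
2. Condition (d) is weaker than MPEC-LICQ at all feasible points. It is automatic when every constraint has its own random right-hand side. It is also automatic for the standard model $0\le y\perp F(x,y)-\xi\ge0$, for any $F$.
3. Condition (d) does not require $q$ to be large. For fixed $x$ and any $q$, it holds after almost every constant shift of the constraint functions. This follows by applying the Sard property in (F1) to each subset of these functions, as in [17].
4. The function $v$ may be discontinuous. An example is the minimization of $-y$ subject to $0\le y\perp1-y\ge0$ and $y\le\xi$, with $\Xi=[1/2,3/2]$.

Let $R\ge1$ bound all $G_i$ and $H_i$ on the feasible sets in (b). Let $\Delta$ be the oscillation of $f$ on $X\times Y\times\Xi$. A *relaxation region* is a compact set $D$ with $C_0\cap[0,R]^2\subset D\subset[0,R]^2$ such that $c\in D$ and $0\le c'\le c$ imply $c'\in D$.

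For $j\ge0$, put $\beta_j:=2^{-j}R$, and call $\{c:\beta_j/2<\|c\|_\infty\le\beta_j\}$ the $j$th *shell*. Define
$$\epsilon_j(D,t):=\sup\{(c_1c_2-t)_+:\ c\in D\text{ in the }j\text{th shell}\},\qquad\mu(D,t):=\sum_{j\ge0}\epsilon_j(D,t).$$
Note that $\epsilon_j\le\beta_j^2$, so $\mu\le2R^2$.

### 4.2. Optimal values

The next lemma connects the regularization with the chords of section 3.

**Lemma 4.2.** *Let $t\ge0$, $c\in\mathbb R^2_+$, $\beta:=\|c\|_\infty$, and $\epsilon:=c_1c_2-t>0$. Then $c=(1-s)c'+sc''$ with $c',c''\in C_t\cap[0,3\beta]^2$ and $0\le s\le\epsilon/\beta^2\le1$.*

*Proof.* By symmetry, let $c=(\alpha,\beta)$ with $\alpha\le\beta$. Take $c'':=(3\beta,0)$. For $\kappa\ge0$, the product of the coordinates of $c+\kappa(c-c'')$ is
$$(1+\kappa)^2\alpha\beta-3\kappa(1+\kappa)\beta^2\le\alpha\beta-\kappa\beta^2.$$
It therefore equals $t$ for some $\kappa\in(0,\epsilon/\beta^2]$. The corresponding point $c'$ has second coordinate in $(0,2\beta]$ and first coordinate in $[0,\alpha]$. Take $s:=\kappa/(1+\kappa)$. ∎

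**Proposition 4.3.** *Under Assumption 4.1, there is $t^*\in(0,\min\{\bar t,1/2\}]$ with the following property. For every definable family of relaxation regions, there is $K$ such that*
$$\mathbb E[(\hat v(x,\xi,t)-v_D(x,\xi))_+]\le K\mu(D,t)$$
*for all $x\in X$, all $t\in[0,t^*]$, and all members $D\subset C_{t^*}$ of the family.*

*Proof.* *Step 1: local coordinates.* The sets
$$\mathcal M_t:=\{(x,y,\xi):x\in X,\ \xi\in\Xi,\ y\in\mathcal F_{C_t}(x,\xi)\},\qquad 0\le t\le\bar t,$$
are compact and decrease to $\mathcal M_0$ as $t\downarrow0$. Fix $(\bar x,\bar y,\bar\xi)\in\mathcal M_0$, and let $B$ be the set of biactive indices there. Consider the functions
$$h;\qquad\text{the active }g_i;\qquad G_iH_i\ \ (i\notin B);\qquad G_i,\ H_i\ \ (i\in B).$$
They vanish at this point. By (d), their gradients in $(y,\xi)$ are independent there. Add affine functions of $(y,\xi)$, also vanishing there, to obtain a coordinate system $\zeta\in\mathbb R^{d+q}$.

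The implicit function theorem gives a definable $C^2$ inverse $(y,\xi)=W(x,\zeta)$ on a neighborhood of $\{\|x-\bar x\|\le r,\ \|\zeta\|_\infty\le3r\}$. For small $r$, the inactive $g_i$ remain negative on its range, and the positive member of each pair $i\notin B$ remains positive. For such a pair, $(G_i,H_i)\in C_t$ is then equivalent to $G_iH_i\in[0,t]$. Define
$$\Theta(x,\zeta,\omega):=(\xi,\ f(x,y,\xi)+\omega)\in\mathbb R^{q+1},\qquad(y,\xi)=W(x,\zeta).$$
Let $K_1\ge1$ bound the first and second derivatives of $\Theta$ in $\zeta$, and shrink $r$ so that $10K_1r\le1$.

Finitely many of the open sets $\{(x,W(x,\zeta)):\|x-\bar x\|<r,\ \|\zeta\|_\infty<r\}$, which we call charts, cover $\mathcal M_0$. By compactness, they cover $\mathcal M_{t^*}$ for some $t^*>0$.

*Step 2: reduction to one pair.* Fix $x,t,D$. The expectation to be estimated is at most $\|\rho\|_\infty\operatorname{vol}\mathcal E$, where
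$$\mathcal E:=\{(\xi,u):\ \xi\in\Xi,\ v_D(x,\xi)\le u<\hat v(x,\xi,t)\}.$$
For $(\xi,u)\in\mathcal E$, choose $y$ attaining $v_D(x,\xi)$. Then $(x,y,\xi)$ lies in a chart, and $u-f(x,y,\xi)\in[0,\Delta]$. It suffices to estimate the part of $\mathcal E$ associated with one chart.

For $l=0,\dots,|B|$, let $A_l$ be the image under $\Theta(x,\cdot,\cdot)$ of all $(\zeta,\omega)$ satisfying these conditions:

- $\omega\in[0,\Delta]$, the $h$-coordinates vanish, the $g$-coordinates lie in $[-r,0]$, and the added coordinates lie in $[-r,r]$;
- the product coordinates lie in $[0,\min\{t,r\}]$;
- the first $l$ pairs in $B$ lie in $D\cap[0,r]^2$, and the others lie in $C_t\cap[0,3r]^2$.

As $x,t,D$ vary, the $A_l$ form uniformly bounded definable families of compact sets.

Our point $(\xi,u)$ is not in $A_0$, since otherwise $\hat v(x,\xi,t)\le u$. The product coordinates of $(x,y,\xi)$ exceed $t$ by at most $\mu=\mu(D,t)$. Lowering those that exceed $t$ shows that $(\xi,u)$ is within $K_1\sqrt m\,\mu$ of $A_{|B|}$. Hence
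$$(\xi,u)\in N_{K_1\sqrt m\,\mu}(\partial A_{|B|})\ \cup\ \bigcup_{l=1}^{|B|}(A_l\setminus A_{l-1}).$$
The first set has volume at most $K\mu$ by (F1) and (F2).

*Step 3: one pair.* Let $\eta\in A_l\setminus A_{l-1}$. In a preimage of $\eta$, freeze every variable except the $l$th pair. This gives a $C^2$ map $T$ on $[0,3r]^2$ with
$$T(C_t\cap[0,3r]^2)\subset A_{l-1},\qquad\eta=T(c),\qquad c\in(D\cap[0,r]^2)\setminus C_t.$$
Suppose $c$ lies in the $j$th shell, and put $\beta:=\|c\|_\infty$. The set $\Gamma:=T(C_t\cap[0,3\beta]^2)$ is connected, lies in $A_{l-1}$, and has diameter at most
$$b_j:=5K_1\beta_j\le10K_1r\le1.$$
Lemma 4.2 provides $c',c''$ and $s\le\theta_j:=\min\{1,4\epsilon_j/\beta_j^2\}$, with $s\beta^2\le\epsilon_j$. Since $\|c'-c''\|^2\le18\beta^2$ and $\theta_j\ge\epsilon_j/\beta_j^2$,
$$\|T(c)-(1-s)T(c')-sT(c'')\|\le9K_1s\beta^2\le9K_1\epsilon_j\le\theta_jb_j^2.$$
Thus $\eta\in E(A_{l-1},b_j,\theta_j)$. By Theorem 3.2, this set has volume at most $K\theta_jb_j^2\le K\epsilon_j$. Summing over $j$, $l$, and the charts proves the proposition. ∎

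**Theorem 4.4 (stability of optimal values).** *Let Assumption 4.1 hold, and let $t^*$ be as in Proposition 4.3.*

(i) *There is $K$ such that, for all $x\in X$ and $0\le t<t'\le t^*$,*
$$0\le\hat\vartheta(x,t)-\hat\vartheta(x,t')\le K(t'-t)\log(1/t').$$
*The same bounds hold for $\phi(t)-\phi(t')$. For $0<t\le t^*$, every minimizer of $\hat\vartheta(\cdot,t)$ is $Kt\log(1/t)$-optimal in (1.1).*

(ii) *For every definable family of relaxation regions, there is $K$ such that*
$$0\le\mathbb E[v(x,\xi)-v_D(x,\xi)]\le K\operatorname{area}(D)$$
*for all $x\in X$ and all members $D\subset C_{t^*}$.*

*Proof.* The lower bounds follow from inclusion of feasible sets.

Part (i). Apply Proposition 4.3 to $D=C_{t'}\cap[0,R]^2$, for which
$$\epsilon_j\le\min\{t'-t,\ (\beta_j^2-t)_+\}.$$
At most $K\log(1/t')$ indices satisfy $\beta_j^2>t'/2$, and each contributes at most $t'-t$ to $\mu$. The other indices contribute nothing if $t\ge t'/2$. If $t<t'/2$, they contribute at most $t'\le2(t'-t)$ in total. This proves the first estimate. The other statements follow because it is uniform in $x$.

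Part (ii). Let $a_j$ be the area of the part of $D$ in the $j$th shell. If $(\alpha,\beta)\in D$ lies in this shell and $\alpha\le\beta$, then $D$ contains $[0,\alpha]\times[\beta/2,\beta]$. This rectangle lies in shells $j$ and $j+1$ and has area $\alpha\beta/2$. The case $\alpha>\beta$ is symmetric. Hence $\epsilon_j(D,0)\le2(a_j+a_{j+1})$, and $\mu(D,0)\le4\operatorname{area}(D)$. ∎

Part (ii) applies to other schemes. The region $\min\{c_1,c_2\}\le\tau$ of Kanzow and Schwartz [8], also used in [10], has mean error $O(\tau)$. The relaxation of Steffensen and Ulbrich [19] is contained in $C_0\cup[0,\tau]^2$ and so has mean error $O(\tau^2)$. Both regions are at Hausdorff distance of order $\tau$ from $C_0$, so that distance does not determine the mean error.

### 4.3. Multipliers and expansions

Let $\lambda_i$ denote the multiplier of the constraint $G_iH_i\le t$.

**Corollary 4.5.** *Let Assumption 4.1 hold, $x\in X$, and $0<t<t^*$. For almost every $\xi\in\Xi$, the ordinary LICQ holds at every feasible point of $\mathrm{REG}(x,\xi,t)$. If $\Lambda(x,\xi,t)$ is the supremum of $\sum_i\lambda_i$ over its global solutions, then*
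$$\mathbb E[\Lambda(x,\xi,t)]\le K\log(1/t),$$
*with $K$ independent of $x$ and $t$.*

*Proof.* For $t>0$, the constraint $G_iH_i\le t$ cannot be active together with $G_i\ge0$ or $H_i\ge0$. The coordinates of Step 1 then show that the active constraints of REG have independent gradients in $(y,\xi)$. Each of the finitely many active sets therefore locally defines a definable manifold in $(y,\xi)$. LICQ in $y$ fails exactly at critical points of its projection to $\xi$, and the critical values form a null set by (F1).

For any other $\xi$, take a global solution. The implicit function theorem gives a $C^1$ curve $y(\tau)$ through it that is feasible for the parameter $t+\tau$ and keeps all active constraints active. By the KKT conditions, the derivative of $f$ along this curve at $\tau=0$ is $-\sum_i\lambda_i$. Hence
$$\Lambda(x,\xi,t)\le\liminf_{\tau\downarrow0}\frac{\hat v(x,\xi,t)-\hat v(x,\xi,t+\tau)}{\tau}.$$
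The function $\Lambda$ is the restriction of a definable function, so it is measurable. Fatou's lemma and Theorem 4.4(i) finish the proof. ∎

**Corollary 4.6.** *Let Assumption 4.1 hold for the globally subanalytic structure, and let $\rho$ be globally subanalytic. For each $x\in X$, there are numbers $c(x)\ge0$ and $c'(x)$ such that*
$$\vartheta(x)-\hat\vartheta(x,t)=c(x)\,t\log(1/t)+c'(x)\,t+o(t).$$

*Proof.* The left side is a parametric integral of a globally subanalytic function. By [5] and [4, Theorem 1.3], such an integral is a finite sum of products of globally subanalytic functions and logarithms of positive globally subanalytic functions. For small $t>0$, it is therefore a polynomial in $\log t$ whose coefficients are convergent Puiseux series in $t$. Theorem 4.4(i) excludes every term $t^a\log^jt$ with $a<1$, or with $a=1$ and $j\ge2$. Nonnegativity gives $c(x)\ge0$. ∎

## 5. Sharpness

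In this section $X$ is a single point, and we omit $x$.

### 5.1. A case of equality

**Example 5.1.** Let $\xi$ be uniform on $[-1,1]$, and consider
$$\min\,-y_3\quad\text{s.t.}\quad y_3\le y_1+\xi,\quad y_3\le y_2-\xi,\quad y_1,y_2\le2,\quad y_3\ge-2,\quad0\le y_1\perp y_2\ge0.$$

At a feasible point, the active gradients in $(y,\xi)$ include at most one multiple of each of the first two unit vectors. The remaining ones are either $(0,0,-1,0)$ alone or a subset of $\{(-1,0,1,-1),(0,-1,1,1)\}$. Hence Assumption 4.1 holds, and we may take $R=2$.

MPEC-MFCQ also holds at every feasible point. For $i=1,2$, take the $i$th component of the direction to be $-1$ if $y_i=2$ and $0$ otherwise. Take the third component to be $1$ if $y_3=-2$ and $-2$ otherwise.

We have $v(\xi)=-|\xi|$. For a relaxation region $D$, a value $y_3=u\ge|\xi|$ is attainable if and only if $(u-\xi,u+\xi)\in D$. The map $(u,\xi)\mapsto(u-\xi,u+\xi)$ has Jacobian $2$, and the density is $1/2$. Therefore
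$$\mathbb E[v-v_D]=\tfrac14\operatorname{area}(D),\qquad\vartheta-\hat\vartheta(t)=\tfrac t4\bigl(1+\log(4/t)\bigr)\quad(0<t\le1).\tag{5.1}$$
Both parts of Theorem 4.4 are thus sharp.

For $|\xi|\le1/2$ and $0<t\le1$, direct calculation gives
$$\hat v(\xi,t)=-\sqrt{\xi^2+t},\qquad\Lambda(\xi,t)=\frac1{2\sqrt{\xi^2+t}}.\tag{5.2}$$
So Corollary 4.5 is sharp as well. The error at $\xi=0$ is $\sqrt t$, and $\sup_t\Lambda=1/(2|\xi|)$ is not integrable. In particular, the Lipschitz conclusion of [12, Theorem 4.10(i)] does not extend to $d>m$, and MPEC-MFCQ does not supply an integrable bound on the multipliers.

### 5.2. Strongly monotone constraints

The logarithm also occurs in the classical model with $d=q=m$,
$$\min f(y)\quad\text{s.t.}\quad0\le y\perp F(y)-\xi\ge0.\tag{5.3}$$
For $z\in\mathbb R^m$, put $\Psi(z):=F(z_+)-z_-$. Let $J(z)$ be the matrix whose $j$th row is $\nabla F_j(z_+)^T$ if $z_j>0$, and the $j$th unit row otherwise. Let $J_i(z)$ be the determinant of the matrix obtained from $J(z)$ by replacing row $i$ with $\nabla f(z_+)^T$.

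**Theorem 5.2.** *In (5.3), let $f$ and $F$ be $C^2$, let $F$ be strongly monotone on $\mathbb R^m$, and let $\rho$ be continuous with compact support. Then*
$$\lim_{t\downarrow0}\frac{\vartheta-\hat\vartheta(t)}{t\log(1/t)}=\sum_{i=1}^m\int_{\{z_i=0\}}\rho(\Psi(z))\,(J_i(z))_-\,dz,$$
*where the integrals are with respect to $(m-1)$-dimensional Lebesgue measure.*

*Proof.* For each $\tau\in[0,t]^m$, there is a unique $y\ge0$ such that $w:=F(y)-\xi\ge0$ and $y_jw_j=\tau_j$ for all $j$. Indeed, $y$ is the zero of the maximal and strongly monotone operator $F-\xi+\partial\psi$, where $\psi(y)=-\sum_{\tau_j>0}\tau_j\log y_j$ on $\mathbb R^m_+$ and $+\infty$ elsewhere [15, Chapter 12]. These points make up the regularized feasible set.

Let $(y^0,w^0)$ correspond to $\tau=0$, and put $z:=y^0-w^0$. Then $y^0=z_+$, $w^0=z_-$, and $\xi=\Psi(z)$. Hence $\Psi$ is a bijection, and $\Psi^{-1}(\Xi)$ is bounded by strong monotonicity. If $\nu$ is the monotonicity modulus, then
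$$\nu\|y-y^0\|^2\le(y-y^0)^T(w-w^0)\le mt.$$
So $y-y^0$ and $w-w^0$ are $O(\sqrt t)$. Here and below, estimates are uniform in $\xi\in\Xi$ and $\tau$.

Put $e_j:=w_j$ if $z_j>0$ and $e_j:=y_j$ otherwise, and let $p_j:=|z_j|+\sqrt t$. Then $e_j=O(\sqrt t)$ and $e_jp_j=\tau_j+O(\sqrt t\,e_j)$. This first gives $e_j=O(t/p_j)$, and then
$$e_j=\tau_j/p_j+O(t^{3/2}/p_j^2).$$
Taylor's formula gives $e=J(z)(y-y^0)+O(t)$. By strong monotonicity, $\det J(z)$ is positive and bounded away from zero. Thus $\gamma:=J(z)^{-T}\nabla f(y^0)$ is bounded, and
$$f(y)-f(y^0)=\gamma^Te+O(t).$$
Minimizing over $\tau$, we obtain
$$v(\xi)-\hat v(\xi,t)=t\sum_i\frac{(\gamma_i)_-}{p_i}+O\Big(t+\sum_i\frac{t^{3/2}}{p_i^2}\Big).$$

Now substitute $\xi=\Psi(z)$. This map is locally Lipschitz, with Jacobian determinant $\det J(z)$ on each open orthant. Cramer's rule gives $\gamma_i\det J(z)=J_i(z)$. The remainder integrates to $O(t)$, so
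$$\vartheta-\hat\vartheta(t)=t\sum_i\int_{\mathbb R^m}\frac{\rho(\Psi(z))\,(J_i(z))_-}{|z_i|+\sqrt t}\,dz+O(t).$$
Each numerator is bounded, has bounded support, and is continuous in $z_i$ when the other coordinates are fixed. Finally,
$$\int_{-a}^a\frac{ds}{|s|+\sqrt t}=\log(1/t)+O(1)\qquad\text{for each }a>0.$$
Integrating first in $z_i$ and applying dominated convergence proves the theorem. ∎

On $\{z_i=0\}$, the inequality $J_i<0$ says that raising $y_i$ from zero lowers the cost to first order when the other pairs stay on their branches. If this happens on a set of positive measure where $\rho\circ\Psi>0$, then $\hat\vartheta$ is not Lipschitz at $t=0$. For $m=1$, $F(y)=y$, and $f(y)=-y$, the limit is $\rho(0)$.

### 5.3. The role of the assumptions

**Example 5.3 (the joint qualification).** Replace $\xi$ by $\xi^k$, with an integer $k\ge2$, in the constraints of Example 5.1. MPEC-MFCQ still holds everywhere, and Assumption 4.1(d) fails only at $\xi=0$. For $t\le1/4$, formula (5.2) shows that the error is at least $(\sqrt2-1)\sqrt t$ when $|\xi|^k\le\sqrt t$. The mean error is therefore at least $(\sqrt2-1)\,t^{1/2+1/(2k)}$.

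**Example 5.4 (definability).** Fix $k\ge2$ and $d\ge2(k+1)$. Put
$$\varepsilon:=2(k+1)/d,\qquad r_j:=j^{-2/d},\qquad a_j:=r_j^{k+1}=j^{-\varepsilon}\qquad(j\ge1).$$
Since $\sum r_j^d<\infty$, some ball $\{\|y\|\le R_0\}$ in $\mathbb R^d$ contains disjoint balls of radii $r_j$, with centers $y^j$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. The functions
$$Q(y):=\sum_ja_j\chi\Big(\frac{y-y^j}{r_j}\Big),\qquad f(y):=-\sum_ja_j\chi\Big(\frac{2(y-y^j)}{r_j}\Big)$$
are $C^k$. Let $\xi$ be uniform on $[0,1]$, and impose $\|y\|^2\le R_0^2$ and $0\le\xi-Q(y)\perp1\ge0$. All of Assumption 4.1 holds except definability.

Since $f(y)\ne0$ implies $Q(y)\in\{a_j\}$, we have $v=0$ almost surely. Let $t:=a_j-a_{j+1}\le1/j$. Each $\xi\in(0,a_j)$ lies in some interval $[a_{l+1},a_l)$ with $l\ge j$. The point $y^{l+1}$ is then feasible for the regularized problem, so $\hat v(\xi,t)\le-a_{l+1}\le-\xi/2$. Along this sequence of parameters,
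$$\vartheta-\hat\vartheta(t)\ge a_j^2/4\ge t^{2\varepsilon}/4.$$
As $d$ is arbitrary, no fixed finite order of smoothness gives a Hölder exponent independent of the dimension. The example does not settle the case of $C^\infty$ data.

## 6. Sample average approximation

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$, and put
$$\phi_N(t):=\inf_{x\in X}\frac1N\sum_{i=1}^N\hat v(x,\xi^i,t).$$
An error of $\sqrt t$ in every scenario would require $t_N=o(1/N)$ to keep the regularization below the sampling scale $N^{-1/2}$. The next theorem shows that $t_N=o(1/(\sqrt N\log N))$ suffices.

**Theorem 6.1.** *Let Assumption 4.1 hold.*

(i) *There is $K$ such that, for $N\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$0\le\frac1N\sum_{i=1}^N\bigl(v(x,\xi^i)-\hat v(x,\xi^i,t)\bigr)\le K\Big(t\log\frac1t+\frac{\log(N/\delta)}N\Big)$$
*simultaneously for all $x\in X$ and $t\in(0,t^*]$.*

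(ii) *Let $t_N\downarrow0$. If $\sqrt N\,t_N\log(1/t_N)\to0$, then $\sqrt N(\phi_N(0)-\phi_N(t_N))\to0$ in probability. For Example 5.1, this condition is also necessary.*

*Proof.* Part (i). The sets
$$E_{x,t,u}:=\{\xi\in\Xi:\hat v(x,\xi,t)\le u<v(x,\xi)\}$$
are the traces on $\Xi$ of members of a definable family. Every definable family has finite Vapnik–Chervonenkis dimension [11]. For a class of finite dimension, the relative deviation inequality [2, Theorem 5.1] implies the following. With probability at least $1-\delta$, all sets $E$ of the class satisfy
$$P_N(E)\le2P(E)+K\log(N/\delta)/N,$$
where $P$ is the law of $\xi$ and $P_N$ is the empirical measure. Integrate this inequality in $u$ over an interval of length $\Delta$ containing $f(X\times Y\times\Xi)$. Then apply Theorem 4.4(i).

Part (ii). The bound in (i) passes to the infima over $x$. Taking $\delta=1/N$ gives sufficiency.

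In Example 5.1, the error $v-\hat v$ lies in $[0,\sqrt t]$. The variance of $\sqrt N(\phi_N(0)-\phi_N(t_N))$ is therefore at most $t_N$, which tends to zero. By (5.1), its mean is $\frac14\sqrt N\,t_N(1+\log(4/t_N))$. Convergence to zero in probability forces this mean to tend to zero. ∎

Under the condition in (ii), any limit distribution of $\sqrt N(\phi_N(0)-\phi(0))$ is also the limit distribution of $\sqrt N(\phi_N(t_N)-\phi(0))$.

## REFERENCES

[1] D. Attali, A. Lieutier, and D. Salinas, *Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes*, Comput. Geom., 46 (2013), pp. 448–465.

[2] S. Boucheron, O. Bousquet, and G. Lugosi, *Theory of classification: A survey of some recent advances*, ESAIM Probab. Stat., 9 (2005), pp. 323–375.

[3] G. Bouza and G. Still, *Mathematical programs with complementarity constraints: Convergence properties of a smoothing method*, Math. Oper. Res., 32 (2007), pp. 467–483.

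[4] R. Cluckers and D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J., 156 (2011), pp. 311–348.

[5] G. Comte, J.-M. Lion, and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[8] C. Kanzow and A. Schwartz, *A new regularization method for mathematical programs with complementarity constraints with strong convergence properties*, SIAM J. Optim., 23 (2013), pp. 770–798.

[9] S. Lämmel and V. Shikhman, *On stability of the Scholtes regularization for mathematical programs with complementarity constraints*, arXiv:2501.07383, 2025.

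[10] S. Lämmel and V. Shikhman, *Solving mathematical programs with complementarity constraints by disjunctive regularizations*, arXiv:2605.29757, 2026.

[11] M. C. Laskowski, *Vapnik–Chervonenkis classes of definable sets*, J. London Math. Soc. (2), 45 (1992), pp. 377–384.

[12] Y. Liu, H. Xu, and G.-H. Lin, *Stability analysis of two-stage stochastic mathematical programs with complementarity constraints via NLP regularization*, SIAM J. Optim., 21 (2011), pp. 669–705.

[13] F. Meng and H. Xu, *Exponential convergence of sample average approximation methods for a class of stochastic mathematical programs with complementarity constraints*, J. Comput. Math., 24 (2006), pp. 733–748.

[14] D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optim. Methods Softw., 19 (2004), pp. 527–556.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

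[16] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[17] S. Scholtes and M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), pp. 851–863.

[18] A. Shapiro and H. Xu, *Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation*, Optimization, 57 (2008), pp. 395–418.

[19] S. Steffensen and M. Ulbrich, *A new relaxation scheme for mathematical programs with equilibrium constraints*, SIAM J. Optim., 20 (2010), pp. 2504–2539.

[20] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
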